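\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\tr}{\operatorname{tr}}

\title{Exact Recovery of Locally Expanding Clusters under Random Noise,\\
without an Eigengap or the Number of Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph-partitioning methods try to delete the spurious edges of a similarity graph so that the
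connected components of the remainder are the clusters. We ask how much noise this goal can
tolerate when neither the number nor the shapes of the clusters are known. In our model the
similarities among $n$ points are independent and lie in $[0,1]$. Their means are a known
background plus an arbitrary nonnegative signal supported inside the clusters, and all expected
degrees are at most $b$. We give a polynomial-time algorithm that, with high probability,
recovers the clusters and their number exactly whenever each cluster is a connected union of
sets on which the signal has edge expansion at least $c(\sqrt b\log^3n+\log^{9/2}n)$, for an
absolute constant $c$. These sets are unknown and may overlap in single points. No eigengap,
balance or geometric assumption is made, and the noise degree may be nearly the square of the
signal degree. Expansion of order $\sqrt{b\log n}$ is already necessary in the two-block
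stochastic block model, so the condition is optimal in the worst case up to logarithmic factors.
The output satisfies any correct must-link and cannot-link constraints. The result extends to
bounded perturbations fixed before the noise is drawn, and to an unknown constant background
when there are at least two clusters.
\end{abstract}

\section{Introduction}
Clustering through a similarity graph is popular because it makes few demands on the shape of a
cluster. A ring, a curve or a branching structure can be one cluster even though most pairs of
its points are dissimilar. Spectral clustering~\cite{NJW,Lux} is the standard method of this
kind. It embeds the points using $k$ eigenvectors of the graph Laplacian and then groups the
embedded points, so it needs the ideal number $k^*$ of clusters as an input.

Liu, Liu, Ng and Zhang~\cite{LLNZ} proposed to remove edges instead, and to output the connected
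components that remain. Given a similarity matrix $A$, their model without supervision is
\begin{equation}\label{eq:CP}\tag{CP}
\min_{Z,H}\ \tr\big(H^\top\LL(A\circ Z)H\big)-\beta\tr(AZ)
\quad\text{s.t.}\quad Z\in\mathcal S^n_A\cap[0,1]^{n\times n},\ \ H^\top H=I_d .
\end{equation}
Here $Z$ marks the retained edges, and $d$ is only an overestimate of $k^*$. They enforce
must-link constraints by increasing the corresponding weights, observe in experiments that their
algorithm often finds $k^*$, and leave cannot-link constraints open. Their formulation treats a
cluster as something held together by connectivity. This raises a basic question: \emph{how many
spurious edges can be added before such clusters, and their number, can no longer be found?}

The recovery guarantees that we know fall into three groups. The first compares the noise with
the algebraic connectivity of a whole cluster. For example, Ling and Strohmer~\cite{LS} and
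Boedihardjo, Deng and Strohmer~\cite{BDS} require the weight from each point to the other
clusters to be smaller than this connectivity. For a long cluster the connectivity can tend to
zero while the degrees tend to infinity. The second group concerns the stochastic block model
\cite{McS,CSX,ABH}, including unknown parameters~\cite{AS} and very unequal cluster sizes
\cite{ACX,ZC}. These results tolerate random noise whose degree is roughly the square of the
signal degree, but they use a signal that is spread over all pairs of a cluster. The semi-random
model of~\cite{MMV} allows arbitrary graphs inside the clusters. There the algorithms approximate
the cost of the planted cut, and recovery of the partition again assumes that whole clusters
expand. The third group exploits a latent geometry, usually by counting triangles or other small
subgraphs~\cite{PSTW,GMPS,MWZ}.

In this paper, we show that the noise tolerance of the block model, up to logarithmic factors,
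is available for every cluster that is \emph{locally} well connected. It suffices that the
cluster be a connected union of expanding sets, which we call patches. The patches are not given
to the algorithm. They may have any sizes, overlap in any pattern, and contain no short cycles.
Under noise of degree $b$ we need patch expansion $\sqrt b\operatorname{polylog}n$
(Theorem~\ref{thm:main}), and no method can do with $o(\sqrt{b\log n})$ in general
(Theorem~\ref{thm:lower}). The algorithm uses neither $k^*$ nor an overestimate of it. To our
knowledge, this is the first exact recovery result at this noise level that assumes neither
global expansion nor a latent geometry. For the block model itself, the specialized results
above have better logarithmic factors.

Several ingredients of the algorithm are borrowed. Recursive splitting along sparse cuts is
analyzed in~\cite{KVV}, and repeating a decomposition on the edges that it has cut appears in
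\cite{PT}. Using fresh samples for successive steps goes back at least to~\cite{McS}, and is
applied to expander decompositions in~\cite{FKM}. Fitting a nonnegative graph to noisy signed
weights is used in private data release~\cite{GRU}. The step that yields exact recovery is
Lemma~\ref{lem:pure}: one such fit followed by one decomposition halves the Gini impurity of the
current partition, whatever the signal is. After logarithmically many steps, not a single point
shares a part with a point of another cluster. The parts can then be joined transitively, along
chains of any length, without spreading errors.

\subsection{Notations}
Let $V=\{1,\dots,n\}$ with $n\ge16$. All weight matrices are symmetric and have zero diagonal.
We write $e_n$ for the all-ones vector, $\one_U$ for the indicator vector of $U\subset V$,
$\circ$ for the entrywise product, and $\|\cdot\|$ for the Euclidean or spectral norm. The set
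$\mathcal S^n_M$ consists of the symmetric matrices that vanish wherever $M$ does. The Laplacian
of a weight matrix $M$, possibly signed, is $\LL(M)=\operatorname{Diag}(Me_n)-M$, so that
\[
x^\top\LL(M)x=\sum_{i<j}M_{ij}(x_i-x_j)^2 .
\]
Eigenvalues are numbered in increasing order. A \emph{mask} is a weight matrix with entries in
$\{0,1\}$, which we identify with a set of unordered pairs.

For disjoint $U,U'\subset V$, put $M(U,U')=\sum_{i\in U,\,j\in U'}M_{ij}$, and write $M(i,U')$
when $U=\{i\}$. If $\Pi$ is a partition of a set containing $U$, then $\cut_M(\Pi;U)$ is the
total $M$-weight of the unordered pairs in $U$ that lie in different parts of $\Pi$.

\subsection{Organization}
Section~\ref{sec:model} formulates the model and states the results. Section~\ref{sec:alg}
presents the algorithm and proves the main theorem. Section~\ref{sec:ex} gives examples, and
Section~\ref{sec:end} concludes. The probability estimates and the remaining proofs are in the
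appendices.

\section{A noisy graph model for semi-supervised clustering}\label{sec:model}

\subsection{Model formulation and cohesive clusters}
Let $C_1,\dots,C_{k^*}$ be an unknown partition of $V$ into \emph{ideal clusters}. We observe a
similarity matrix $A$ whose entries $A_{ij}\in[0,1]$, $i<j$, are independent, with
\begin{equation}\label{eq:model}
\Ex A=Q+S+E .
\end{equation}
The three matrices on the right are deterministic and satisfy the following conditions.
\begin{itemize}
\item The \emph{background} $Q$ has entries in $[0,1]$. It is known to the algorithm, except in
Theorem~\ref{thm:q}. The main example is $Q_{ij}=q$ for all $i\ne j$.
\item The \emph{signal} $S$ has entries in $[0,1]$, and $S_{ij}=0$ whenever $i$ and $j$ lie in
different ideal clusters. It is unknown and otherwise arbitrary.
\item The \emph{perturbation} $E$ is unknown, and $\sum_j|E_{ij}|\le\eta$ for every $i$.
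\end{itemize}
Let $b$ be an upper bound on the row sums of both $\Ex A$ and $Q$. We are also given a set
$\mathcal J$ of must-link pairs, each inside an ideal cluster, and a set $\mathcal N$ of
cannot-link pairs, each meeting two ideal clusters. Both sets may be empty.

Two points of one cluster may have $S_{ij}=0$, in which case they are no more similar than two
points of different clusters. The next definition says what holds a cluster together.

\begin{definition}\label{def:patch}
Let $F>0$. A set $P\subset V$ with $|P|\ge2$ is an \emph{$F$-patch} if
\[
S(U,P\setminus U)\ge F|U|\qquad\text{for all }U\subset P\text{ with }|U|\le|P|/2 .
\]
An ideal cluster is \emph{$F$-cohesive} if any two of its points are joined by a sequence of
points in which consecutive ones lie in a common $F$-patch or form a must-link pair.
\end{definition}

Every patch lies in one ideal cluster. A cluster with a single point is $F$-cohesive for all $F$.

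\subsection{Model analysis}
We use the following theorem of Arora, Rao and Vazirani~\cite{ARV}. Given nonnegative weights
$B$ on a set $R$ with $2\le|R|\le n$, a randomized polynomial-time algorithm finds a nonempty
proper subset $U$ that minimizes
\begin{equation}\label{eq:rho}
\rho_B(U,R):=\frac{|R|\,B(U,R\setminus U)}{|U|\,|R\setminus U|}
\end{equation}
to within a factor $\alpha=O(\sqrt{\log n})$, where $\alpha\ge1$. Repetition makes its failure
probability smaller than any fixed power of $1/n$. We set
\begin{equation}\label{eq:par}
\ell=\lceil\log_2n\rceil+1,\qquad T=\ell(\ell+2),\qquad
\epsilon_0=15\sqrt{Tb\ln n}+38\,T\ln n+2\eta .
\end{equation}

\begin{theorem}\label{thm:main}
Assume model~\eqref{eq:model}. Let $\epsilon\ge\epsilon_0$ and $F=520\,\alpha\ell\epsilon$.
Given $A,Q,\mathcal J,\mathcal N$ and $\epsilon$, Algorithm~\ref{alg} runs in polynomial time
and outputs a partition $\Pi$ of $V$ that satisfies all must-link and cannot-link constraints.
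With probability at least $1-n^{-3}$, the following statements hold.

\textnormal{(a)} Every part of $\Pi$ lies in one ideal cluster.

\textnormal{(b)} Every $F$-patch lies in one part of $\Pi$.

\textnormal{(c)} $\cut_S(\Pi;U)\le F|U|$ for every $U\subset V$.

\noindent
Consequently every $F$-cohesive ideal cluster is a part of $\Pi$. If all ideal clusters are
$F$-cohesive, then $\Pi=\{C_1,\dots,C_{k^*}\}$. For $\epsilon=\epsilon_0$, the threshold is
\begin{equation}\label{eq:F0}
F_0:=520\,\alpha\ell\epsilon_0=O\big(\sqrt b\,\log^3n+\eta\log^{3/2}n+\log^{9/2}n\big).
\end{equation}
\end{theorem}

\begin{remark}
Statements (a)--(c) hold for every signal. In particular, weak or tiny clusters do not obstruct
the recovery of cohesive ones. If the signal has average degree $a$, then by (a) and (c) the
algorithm removes every edge between ideal clusters and loses at most a fraction $2F/a$ of the
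signal.
\end{remark}

The next two theorems are proved in Appendices~\ref{app:q} and~\ref{app:lower}. The first shows
that a constant background can be read from one eigenvalue.

\begin{theorem}\label{thm:q}
Assume model~\eqref{eq:model} with $k^*\ge2$ and $Q_{ij}=q$ for all $i\ne j$, where $q$ is
unknown. Run Algorithm~\ref{alg} with $\epsilon=9\epsilon_0$ and the constant background
$\hat q=\lfloor\lambda_2(\LL(A))\rfloor/n$. Then, with probability at least $1-2n^{-2}$,
statements \textnormal{(a)--(c)} of Theorem~\ref{thm:main} hold with $F=9F_0$.
\end{theorem}

The second shows that the terms $\sqrt b$ and $\eta$ in~\eqref{eq:F0} are both needed. Its first
part is the familiar obstruction in the block model (see~\cite{ABH}), and we include a short
proof for completeness.

\begin{theorem}\label{thm:lower}
Let $\mathcal J=\mathcal N=\emptyset$ and $k^*=2$. In each of the following classes, every
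estimator fails to return the ideal clusters with probability at least $1/2$ on some instance,
regardless of its running time.

\textnormal{(a)} The background is a given constant $q\in[(\ln n)/n,1/4]$, $\eta=0$, $b=2nq$,
and both clusters are $\frac1{20}\sqrt{nq\ln n}$-cohesive.

\textnormal{(b)} The background is zero, $b=\eta\in(0,n]$, and both clusters are
$\frac{\eta}{5}$-cohesive.
\end{theorem}

Finally, we explain why we do not minimize~\eqref{eq:CP}. That model pays for the total removed
weight. Under a constant background $q$, the weight between two clusters of equal size is about
$qn^2/4$, whereas a single point can be cut off at the cost of its degree.

\begin{proposition}\label{prop:CP}
Let $\beta>0$ and $2\le d\le n$, and let $\Delta$ be the largest row sum of $A$. If the total
$A$-weight between ideal clusters exceeds $(d-1)\Delta$, then no global minimizer
of~\eqref{eq:CP} has the ideal clusters as the components of $A\circ Z$.
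\end{proposition}

\begin{proof}
Up to an additive constant, the objective is
$\tr(H^\top\LL(A\circ Z)H)+2\beta\sum_{i<j}A_{ij}(1-Z_{ij})$. It exceeds $2\beta(d-1)\Delta$ if
$Z$ removes all edges between ideal clusters. On the other hand, isolating $d-1$ points leaves
at least $d$ components. The trace is then zero for a suitable $H$, and the second term is at
most $2\beta(d-1)\Delta$.
\end{proof}

This proposition concerns global minimizers only. It says nothing about the local solutions
computed in~\cite{LLNZ}.

\section{A splitting and merging algorithm}\label{sec:alg}

\subsection{Algorithm framework}
The algorithm has $T$ rounds, and each round reads its own entries of $A$. Give every unordered
pair an independent label $\tau_{ij}$, uniform on $\{1,\dots,2T\}$. Round $t$ uses the matrix
\begin{equation}\label{eq:Y}
Y^{(t)}_{ij}:=\begin{cases}(2T-t+1)(A_{ij}-Q_{ij}),&\text{if }\tau_{ij}=t,\\
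0,&\text{otherwise.}\end{cases}
\end{equation}

We maintain a partition $\Pi$ of $V$, whose parts we call \emph{classes}. Initially the classes
are the connected components of the must-link pairs. Afterwards they are only merged, two at a
time, and a merge is skipped if it would put a cannot-link pair into one class. Thus $\Pi$
always satisfies all the constraints.

Stage~I works on a shrinking set $X$ of active points and consists of $\ell$ phases. Each phase
starts from the trivial partition $\RR=\{X\}$ and refines it in $\ell$ \emph{splitting rounds}.
In a splitting round $t$, let $\Omega$ be the mask of pairs that lie in the same part of $\RR$
but in different classes. We solve the convex problem
\begin{equation}\label{eq:fit}
\min_B\ \big\|\LL\big(B-Y^{(t)}\circ\Omega\big)\big\|
\quad\text{s.t.}\quad B\in\mathcal S^n_\Omega\cap[0,1]^{n\times n}
\end{equation}
to additive accuracy $\epsilon$. We then call the algorithm of~\cite{ARV} on each part $R$ with
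$|R|\ge2$. If the returned set $U$ satisfies
\begin{equation}\label{eq:split}
\rho_B(U,R)<6\alpha\epsilon,
\end{equation}
we replace $R$ by $U$ and $R\setminus U$, and treat both in the same way with the same $B$.
After the splitting rounds, the phase merges the classes that meet a common part. It then
deactivates the points that have little weight toward active points of other classes.

Stage~II merges two classes whenever a point of one has significant weight toward the other.
The whole procedure is summarized in Algorithm~\ref{alg}, where $D:=\alpha\ell\epsilon$.

\begin{algorithm}[htbp]
\caption{Splitting and merging}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $A,Q,\mathcal J,\mathcal N,\epsilon$. Draw the labels $\tau_{ij}$.
\State Let $\Pi$ be the components of $(V,\mathcal J)$. Set $X:=V$ and $t:=0$.
\For{$\ell$ phases} \Comment{Stage I}
  \State Set $\RR:=\{X\}$.
  \For{$\ell$ rounds}
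    \State Set $t:=t+1$. Compute $B$ by~\eqref{eq:fit} and refine $\RR$ by~\eqref{eq:split}.
  \EndFor
  \State For each $R\in\RR$, merge all classes that meet $R$.\label{line:merge}
  \State Set $t:=t+1$. Let $\Omega$ be the mask of pairs in $X$ that lie in different classes.
  \State Set $X:=\{i\in X:\ ((Y^{(t)}\circ\Omega)e_n)_i>31D\}$.\label{line:active}
\EndFor
\For{$\ell$ rounds} \Comment{Stage II}
  \State Set $t:=t+1$. List all $(i,K)$ with $K\in\Pi$, $i\notin K$ and $Y^{(t)}(i,K)>\epsilon$.
  \State For each listed $(i,K)$, merge the classes that currently contain $i$ and $K$.
\EndFor
\State \textbf{Output:} $\Pi$.
\end{algorithmic}
\end{algorithm}

A phase with $X=\emptyset$ only advances $t$. There are $\ell(\ell+1)+\ell=T$ rounds. Problem
\eqref{eq:fit} minimizes a spectral norm over a box, and each splitting round makes fewer than
$2n$ calls to~\cite{ARV}. Hence the running time is polynomial. We repeat these calls often
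enough that the probability of any failure among them is at most $n^{-4}$.

\subsection{Analysis of Algorithm~\ref{alg}}
For $1\le t\le T+1$, let $S^{(t)}$ be the part of the signal that is unread before round $t$.
That is, $S^{(t)}_{ij}=S_{ij}$ if $\tau_{ij}\ge t$, and $S^{(t)}_{ij}=0$ otherwise. Entrywise,
\begin{equation}\label{eq:mono}
S=S^{(1)}\ge S^{(2)}\ge\dots\ge S^{(T+1)}\ge0 .
\end{equation}
Each round of Stage~I uses one mask. We say that a round of Stage~II uses, for each class $K$
present at its start, the mask of pairs between $K$ and $V\setminus K$.

We also fix a family $\mathcal P$ of at most $n-1$ $F$-patches such that every $F$-patch lies in
one connected component of the hypergraph $(V,\mathcal P)$. Such a family is obtained by adding
patches one at a time, as long as doing so reduces the number of components. It depends only on
$S$ and $F$. Note that $F/4=130D$.

The following lemma contains all the probability estimates needed for Theorem~\ref{thm:main}.
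Its proof is in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:conc}
With probability at least $1-n^{-3}$, all calls to~\cite{ARV} succeed and the following hold.

\textnormal{(a)} $\|\LL((Y^{(t)}-S^{(t)})\circ\Omega)\|\le\epsilon$ for every round $t$ and every
mask $\Omega$ used in that round.

\textnormal{(b)} $S^{(T+1)}(U,P\setminus U)\ge130D|U|$ for all $P\in\mathcal P$ and $U\subset P$
with $|U|\le|P|/2$.

\textnormal{(c)} For every $U\subset V$ and every partition $\Pi'$ of $U$ with
$\cut_S(\Pi';U)\ge F|U|$, we have $\cut_{S^{(T+1)}}(\Pi';U)\ge130D|U|$.
\end{lemma}

We assume this event for the rest of the section. The diagonal entries of a matrix are bounded
by its norm, so part (a) also gives
\begin{equation}\label{eq:deg}
\big|((Y^{(t)}\circ\Omega)e_n)_i-((S^{(t)}\circ\Omega)e_n)_i\big|\le\epsilon
\qquad\text{for all }i\in V .
\end{equation}
In a splitting round, $S^{(t)}\circ\Omega$ is feasible for~\eqref{eq:fit} and has value at most
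$\epsilon$. The computed $B$ therefore has value at most $2\epsilon$, and
\begin{equation}\label{eq:B}
\big\|\LL(B)-\LL(S^{(t)}\circ\Omega)\big\|\le3\epsilon .
\end{equation}

Call a set \emph{pure} if it lies in one ideal cluster. For an ideal cluster $C$, define the
impurity
\[
\varphi_C(\RR):=\sum_{R\in\RR}\frac{|R\cap C|\,|R\setminus C|}{|R|}.
\]

\begin{lemma}\label{lem:pure}
If a splitting round turns $\RR$ into $\RR'$, then $\varphi_C(\RR')\le\varphi_C(\RR)/2$ for every
ideal cluster $C$. After the $\ell$ splitting rounds of a phase, every part is pure.
\end{lemma}

\begin{proof}
Center the indicator of $C$ on each part of $\RR$, by setting
\[
x=\sum_{R\in\RR}\Big(\one_{R\cap C}-\frac{|R\cap C|}{|R|}\one_R\Big).
\]
Then $\|x\|^2=\varphi_C(\RR)$. Each pair $\{i,j\}$ of $\Omega$ lies in one part, so
$x_i-x_j=(\one_C)_i-(\one_C)_j$ for such a pair. The signal vanishes between $C$ and its
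complement, and hence $x^\top\LL(S^{(t)}\circ\Omega)x=0$. By~\eqref{eq:B},
\begin{equation}\label{eq:up}
B(C,V\setminus C)=x^\top\LL(B)x\le3\epsilon\,\varphi_C(\RR).
\end{equation}

No part $R\in\RR'$ was split further. By~\eqref{eq:split} and the approximation guarantee,
$\rho_B(U,R)\ge6\epsilon$ for every nonempty proper subset $U$ of $R$. Since $B$ is nonnegative,
we may discard the pairs between different parts of $\RR'$ and obtain
\begin{equation}\label{eq:low}
B(C,V\setminus C)\ge\sum_{R\in\RR'}B(R\cap C,R\setminus C)\ge6\epsilon\,\varphi_C(\RR').
\end{equation}
The first claim follows from~\eqref{eq:up} and~\eqref{eq:low}.

At the start of a phase $\varphi_C\le n/4$, so after $\ell$ rounds $\varphi_C\le1/8$. A part that
meets both $C$ and its complement would contribute at least $1/2$. Thus there is no such part.
\end{proof}

\begin{remark}
The nonnegativity constraint in~\eqref{eq:fit} is what handles the noise. The entries of
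$Y^{(t)}$ between clusters have a small sum only because they cancel, and the cancellation can
fail on subsets chosen after seeing $Y^{(t)}$. For $B$, the bound~\eqref{eq:up} passes to every
subset of the pairs. This is why one sample supports a recursive decomposition of any depth.
\end{remark}

\begin{lemma}\label{lem:sound}
Every class is pure at all times, and no merge is skipped.
\end{lemma}

\begin{proof}
The initial classes are pure. Line~\ref{line:merge} merges pure classes that meet a common set,
and this set is pure by Lemma~\ref{lem:pure}. If $(i,K)$ is listed in Stage~II, then
$S^{(t)}(i,K)>0$ by~\eqref{eq:deg}, so $i$ belongs to the ideal cluster containing $K$. By
induction, every merge produces a pure class. A pure class contains no cannot-link pair.
\end{proof}

The splitting rounds may cut through a patch. We next show that Stage~I as a whole leaves no set
in which the signal between classes is dense.

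\begin{lemma}\label{lem:sparse}
Let $t_0=\ell(\ell+1)+1$ be the first round of Stage~II. For every partition $\Pi$ held by the
algorithm after Stage~I and every $t$ with $t_0\le t\le T+1$,
\[
\cut_{S^{(t)}}(\Pi;U)\le32D|U|\qquad\text{for all }U\subset V .
\]
\end{lemma}

\begin{proof}
Consider one phase, with active set $X$, and a splitting round $s$ that turns $\RR$ into $\RR'$.
By~\eqref{eq:rho} and~\eqref{eq:split}, each split cuts $B$-weight at most $6\alpha\epsilon$
times the size of its smaller side. Let $m_s$ be the sum of these sizes over the round. As $B$
is supported inside the parts of $\RR$, we have $\cut_B(\RR';X)\le6\alpha\epsilon m_s$.

For any $M$ supported on pairs in $X$, we have
$\cut_M(\RR';X)=\frac12\sum_{R\in\RR'}\one_R^\top\LL(M)\one_R$. Together with~\eqref{eq:B}, this
gives
\begin{equation}\label{eq:loss}
\cut_{S^{(s)}\circ\Omega}(\RR';X)\le6\alpha\epsilon m_s+\tfrac32\epsilon|X| .
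\end{equation}
Whenever a point is on the smaller side of a split, the size of its part at least halves. Hence
$\sum_sm_s\le\ell|X|$ over the phase.

Let $r$ be the last round of the phase, and let $\Pi^+$ be the partition into classes after
line~\ref{line:merge}. Take a pair in $X$ separated by $\Pi^+$. It lay in different classes
throughout the phase, and by Lemma~\ref{lem:sound} it ended in different parts of $\RR$. It
therefore belonged to the mask of the splitting round that separated it. Summing~\eqref{eq:loss}
and using~\eqref{eq:mono}, we obtain
\[
\cut_{S^{(r)}}(\Pi^+;X)\le\big(6\alpha+\tfrac32\big)\ell\epsilon|X|\le\tfrac{15}{2}D|X| .
\]

For $i\in X$, let $d_i$ be the $S^{(r)}$-weight from $i$ to the points of $X$ in other classes of
$\Pi^+$. Then $\sum_{i\in X}d_i\le15D|X|$. By~\eqref{eq:deg} and $\epsilon\le D$, a point kept in
line~\ref{line:active} has $d_i>30D$, and a point deactivated there has $d_i\le32D$. So each
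phase at least halves $|X|$, and $X$ is empty after $\ell$ phases.

Now assign each pair in $U$ separated by $\Pi$ to an endpoint that was deactivated no later than
the other. Classes only grow and the matrices $S^{(t)}$ only decrease. Thus the
$S^{(t)}$-weight assigned to $i$ is at most the value of $d_i$ in the phase that deactivated
$i$, which is at most $32D$.
\end{proof}

\begin{lemma}\label{lem:absorb}
At termination, every $P\in\mathcal P$ lies in one class.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:conc}(b) and~\eqref{eq:mono}, for every $t$ and every set $K$ with
$|K\cap P|\le|P|/2$,
\begin{equation}\label{eq:exp}
S^{(t)}(K\cap P,P\setminus K)\ge130D|K\cap P| .
\end{equation}
Suppose that no class contains more than half of $P$ at the start of Stage~II. Summing
\eqref{eq:exp} over all classes gives $2\cut_{S^{(t_0)}}(\Pi;P)\ge130D|P|$, which contradicts
Lemma~\ref{lem:sparse}. So some class $K_{t_0}$ contains more than half of $P$. For $t>t_0$, let
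$K_t$ be the class containing $K_{t_0}$ after round $t-1$. Put $U_t=P\setminus K_t$ for
$t\ge t_0$.

Fix a round $t\ge t_0$, and let $\Pi$ be the partition at its start. The set $U_{t+1}$ is a union
of sets $K\cap P$ with $K\in\Pi\setminus\{K_t\}$, and each of them has fewer than $|P|/2$ points.
For $i\in U_{t+1}$, the pair $(i,K_t)$ was not listed, so $S^{(t)}(i,K_t)\le2\epsilon$
by~\eqref{eq:deg}. We sum~\eqref{eq:exp} over these sets, and separate the pairs that end in
$K_t$ from those that stay in $U_t$. By Lemma~\ref{lem:sparse},
\[
130D|U_{t+1}|\le2\epsilon|U_{t+1}|+2\cut_{S^{(t)}}(\Pi;U_t)\le2D|U_{t+1}|+64D|U_t| .
\]
Hence $|U_{t+1}|\le|U_t|/2$, and this set is empty after the $\ell$ rounds of Stage~II.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The running time and the constraints were treated in the description of the algorithm. On the
event of Lemma~\ref{lem:conc}, statement (a) is Lemma~\ref{lem:sound}. Statement (b) follows from
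Lemma~\ref{lem:absorb} and the choice of $\mathcal P$. If (c) failed for a set $U$, then
Lemma~\ref{lem:conc}(c) would give $\cut_{S^{(T+1)}}(\Pi;U)\ge130D|U|$, contrary to
Lemma~\ref{lem:sparse}.

An $F$-cohesive cluster lies in one class by (b) and the must-link constraints, and it equals
that class by (a). Finally, \eqref{eq:F0} follows from $\alpha\ell=O(\log^{3/2}n)$ and
$T=O(\log^2n)$.
\end{proof}

\section{Examples}\label{sec:ex}
In this section, we verify cohesion in several settings. Recall that $F_0$ is given
by~\eqref{eq:F0}.

\subsection{Local algebraic connectivity}
Let $\lambda$ be the second Laplacian eigenvalue of the signal restricted to a set $P$. Then
$S(U,P\setminus U)\ge\lambda|U||P\setminus U|/|P|$ for all $U\subset P$, so $P$ is an $F_0$-patch
if $\lambda\ge2F_0$. The eigenvalue of a whole cluster can thus be replaced by the smallest such
eigenvalue in any connected family of subsets covering it.

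In the block model with edge probabilities $p>q$, a cluster of size $m\ge2$ is a
$(p-q)m/2$-patch. Every cluster with $(p-q)m\ge2F_0$ is therefore recovered, whatever the number
and sizes of the other clusters.

\subsection{Clusters in an arbitrary metric space}
\begin{corollary}\label{cor:metric}
Let $x_1,\dots,x_n$ lie in a metric space, and let $r>0$ and $m\ge2$. Suppose that
\begin{itemize}
\item different ideal clusters are more than $r$ apart;
\item each ideal cluster is connected by steps of length at most $r/2$ between its points;
\item the closed ball of radius $r/2$ around each data point contains at least $m$ data points.
\end{itemize}
Join pairs independently, with probability at least $p$ if their distance is at most $r$, and
with a known probability $q<p$ otherwise. If $(p-q)m\ge2F_0$, where $\eta=0$, then
Algorithm~\ref{alg} with $\epsilon=\epsilon_0$ recovers the ideal clusters from the graph alone,
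with probability at least $1-n^{-3}$.
\end{corollary}

\begin{proof}
Take $S=\Ex A-Q$. Any two data points in one of the balls have $S_{ij}\ge p-q$, so the data
points in that ball form a $(p-q)m/2$-patch. Two data points at distance at most $r/2$ lie in a
common ball.
\end{proof}

No dimension, smoothness or doubling condition is involved. For a concrete case, let $n$ be
even and let the clusters be two cycles of $n/2$ points. Put $m=\lfloor n^{2/3}\rfloor$ and
$\delta=n^{0.1}/m$. Let $S_{ij}=\delta$ for distinct points at cyclic distance at most $m$, and
$S_{ij}=0$ otherwise. Take $q=n^{-0.81}$, $E=0$ and Bernoulli entries. Arcs of $m+1$ points are
$\frac12n^{0.1}$-patches, while $b=O(n^{0.19})$ and $F_0=O(n^{0.095}\log^3n)$. So recovery is
exact with high probability for large $n$.

In this example each point has about $\frac12n^{0.19}$ edges to the other cluster, against a
signal degree of $2n^{0.1}$. The eigengap of the signal is
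\[
\lambda_3(\LL(S))=2\delta\sum_{j=1}^m\Big(1-\cos\frac{4\pi j}{n}\Big)
\le\frac{16\pi^2\delta m^3}{n^2}\longrightarrow0 .
\]
The expected number of triangles through a given point is at most $b^2(q+\delta)$, which also
tends to zero.

\subsection{Edge-transitive clusters}
\begin{proposition}
Suppose that the signal on an ideal cluster $C$ is a positive multiple of the adjacency matrix
of a connected edge-transitive graph, and has average row sum $a>0$. Then $C$ is
$a/(2\log_2n)$-cohesive.
\end{proposition}

\begin{proof}
Put $F=a/(2\log_2n)$. If $C$ contained no $F$-patch, we could split it recursively into single
points, each split cutting less than $F$ times the size of its smaller side. The total signal
weight would then be less than $F|C|\log_2n=a|C|/2$, which is its exact value. So $C$ contains an
$F$-patch, and this patch contains an edge. Its images under the automorphisms are $F$-patches
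that cover all edges of a connected graph.
\end{proof}

Thus all clusters of this kind are recovered once $a\ge2F_0\log_2n$, whatever their diameters
and eigengaps.

\section{Conclusions and discussions}\label{sec:end}
Under independent noise of degree $b$, local expansion of order
$\sqrt b\operatorname{polylog}n$ suffices to find the clusters and their number exactly in
polynomial time. Up to logarithmic factors, the two-block model is therefore already the hardest
case among cohesive clusters. In this model, the goal of~\cite{LLNZ} can be met without an
estimate of $k^*$ and with cannot-link constraints included.

The result has limits. The constants and logarithmic factors are large, and we make no claim of
practical efficiency. The lower bound is a worst-case statement, so particular signals may be
recoverable below it. The signal and the perturbation must be fixed before the noise is drawn,
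and the means between clusters must match the background up to $E$. We do not know whether the
threshold can be lowered to $O(\sqrt{b\log n}+\eta)$, or whether a comparable theorem holds when
the means between clusters are only bounded above by the background.

\appendix
\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}
We use the matrix Bernstein inequality~\cite{Tropp} in the following form. Let $X_e$ be
independent, centered, symmetric $n\times n$ matrices with $\|X_e\|\le M$ and
$\|\sum_e\Ex X_e^2\|\le v$. Then, for all $u>0$,
\begin{equation}\label{eq:bern}
\Pr\Big[\Big\|\sum_eX_e\Big\|>\sqrt{2vu}+\tfrac23Mu\Big]\le2ne^{-u}.
\end{equation}

(a) Fix a round $t$. Condition on which pairs have each label below $t$, on the entries of $A$ at
those pairs, and on the internal randomness of the earlier rounds. This determines $S^{(t)}$ and
all masks used in round $t$. The remaining pairs are still independent. For each of them,
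$A_{ij}$ has its original law, and $\tau_{ij}$ is uniform on $\{t,\dots,2T\}$ and independent of
$A_{ij}$. For such a pair, conditionally,
\[
\Ex Y^{(t)}_{ij}=S_{ij}+E_{ij},\qquad |Y^{(t)}_{ij}|\le2T,\qquad
\Ex\big(Y^{(t)}_{ij}\big)^2\le2T\,\Ex(A_{ij}-Q_{ij})^2\le2T(\Ex A_{ij}+Q_{ij}).
\]
On the other pairs, both $Y^{(t)}$ and $S^{(t)}$ vanish.

Fix a mask $\Omega$ used in the round. For $e=\{i,j\}\in\Omega$, let
$g_e=\one_{\{i\}}-\one_{\{j\}}$ and $X_e=(Y^{(t)}_{ij}-\Ex Y^{(t)}_{ij})g_eg_e^\top$. Then
$\|X_e\|\le8T$. Moreover $\sum_e\Ex X_e^2=2\LL(W)$, where $W$ is the matrix of conditional
variances on $\Omega$, and the row sums of $W$ are at most $4Tb$. The norm of a Laplacian is at
most twice the largest absolute row sum of its weights, so we may take $v=16Tb$.

With $u=7\ln n$, inequality~\eqref{eq:bern} gives
$\|\sum_eX_e\|\le15\sqrt{Tb\ln n}+38T\ln n$, except with probability $2n^{-6}$. The difference
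between $\LL((Y^{(t)}-S^{(t)})\circ\Omega)$ and $\sum_eX_e$ is the Laplacian of $E$ restricted to
some of the pairs, and so has norm at most $2\eta$. At most $nT$ masks are used in total, and
$T\le n^2/4$ for $n\ge16$. Hence (a) fails with probability at most $n^{-3}/2$.

(b), (c) Each pair has $\tau_{ij}>T$ independently with probability $1/2$, and $S_{ij}\in[0,1]$.
Consider a fixed set of pairs with $S$-weight at least $Fs$, where $s\ge1$. By the Chernoff
bound, its $S^{(T+1)}$-weight is below $Fs/4=130Ds$ with probability at most $e^{-Fs/16}$. This
is at most $n^{-8s}$, because $F\ge128\ln n$.

With $|U|=s$, there are at most $n^{s+1}\le n^{2s}$ choices of $(P,U)$ in (b), and at most
$n^ss^s\le n^{2s}$ choices of $(U,\Pi')$ in (c). So (b) or (c) fails with probability at most
$2\sum_{s\ge1}n^{-6s}\le4n^{-6}$. Including the calls to~\cite{ARV}, the total failure
probability is at most $n^{-3}/2+4n^{-6}+n^{-4}\le n^{-3}$. \qed

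\section{Proof of Theorem~\ref{thm:q}}\label{app:q}
The matrix $\LL(Q)$ equals $nq$ times the identity on $e_n^\perp$. Since $k^*\ge2$, the positive
semidefinite matrix $\LL(S)$ has a nonzero kernel vector in $e_n^\perp$. Thus
$\lambda_2(\LL(Q+S))=nq$.

Apply~\eqref{eq:bern} to $\LL(A-\Ex A)$ with $M=2$, $v=4b$ and $u=7\ln n$, and use
$\|\LL(E)\|\le2\eta$. This gives $\|\LL(A)-\LL(Q+S)\|\le\epsilon_0$, except with probability
$2n^{-6}$. By Weyl's inequality, $n|\hat q-q|\le\epsilon_0+1\le2\epsilon_0$. Also
$0\le\lambda_2(\LL(A))\le n$, so $\hat q\in\{0,1/n,\dots,1\}$.

Fix any $q'$ in this grid with $n|q'-q|\le2\epsilon_0$. Model~\eqref{eq:model} holds with the same
signal and the constant background $q'$, if $\eta$ and $b$ are replaced by $\eta+2\epsilon_0$ and
$b+2\epsilon_0$. Since $T\ln n\le\epsilon_0/38$, the corresponding value of $\epsilon_0$
in~\eqref{eq:par} is at most
\[
5\epsilon_0+15\sqrt{2\epsilon_0T\ln n}\le\big(5+15/\sqrt{19}\big)\epsilon_0\le9\epsilon_0 .
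\]
So Theorem~\ref{thm:main} applies to the run with background $q'$. By a union bound, its
conclusions hold for all such $q'$ at once, except with probability $(n+1)n^{-3}$. They then hold
for $\hat q$ as well, although $\hat q$ depends on $A$. The total failure probability is at most
$(n+1)n^{-3}+2n^{-6}\le2n^{-2}$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
(a) Put $\delta=\frac14\sqrt{(q\ln n)/n}$, so that $\delta\le q$. Use Bernoulli entries with mean
$q+\delta$ inside the clusters and $q$ between them. Let $\mathbb P_0$ be the law of $A$ for a
partition with sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. For each point $i$ of the first
cluster, let $\mathbb P_i$ be the law after moving $i$ to the second. In these
$\lceil n/2\rceil$ instances every cluster has at least $7n/16$ points. It is therefore a patch
with expansion at least $7n\delta/32\ge\frac1{20}\sqrt{nq\ln n}$.

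The laws $\mathbb P_i$ and $\mathbb P_0$ differ in $n-1$ entries. As $q+\delta\le1/2$, each entry
contributes at most $\delta^2/(q(1-q))$ to the Kullback--Leibler divergence. Hence
$\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\le\frac1{12}\ln n$. For a uniformly random $i$, this also
bounds the mutual information between $i$ and $A$. By Fano's inequality, the average error
probability of any estimator is at least
\[
1-\frac{\frac1{12}\ln n+\ln2}{\ln(n/2)}\ge\frac59\qquad(n\ge16).
\]

(b) Let all entries of $A$ be Bernoulli with mean $\eta/n$. For any partition with sizes
$\lceil n/2\rceil$ and $\lfloor n/2\rfloor$, assign the means inside the clusters to $S$ and the
other means to $E$. Both clusters are patches with expansion at least
$\frac{\eta}{2n}\lfloor n/2\rfloor\ge\eta/5$. The law of $A$ does not depend on the partition,
so any estimator fails with probability at least $1/2$ on one of any two such partitions. \qed

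\begin{thebibliography}{99}
\bibitem{ABH} E. Abbe, A. S. Bandeira, and G. Hall, Exact recovery in the stochastic block model,
\emph{IEEE Trans. Inform. Theory}, 62 (2016).
\bibitem{AS} E. Abbe and C. Sandon, Recovering communities in the general stochastic block model
without knowing the parameters, \emph{NeurIPS}, 2015.
\bibitem{ACX} N. Ailon, Y. Chen, and H. Xu, Breaking the small cluster barrier of graph
clustering, \emph{ICML}, 2013.
\bibitem{ARV} S. Arora, S. Rao, and U. Vazirani, Expander flows, geometric embeddings and graph
partitioning, \emph{J. ACM}, 56 (2009).
\bibitem{BDS} M. Boedihardjo, S. Deng, and T. Strohmer, A performance guarantee for spectral
clustering, arXiv:2007.05627.
\bibitem{CSX} Y. Chen, S. Sanghavi, and H. Xu, Improved graph clustering,
\emph{IEEE Trans. Inform. Theory}, 60 (2014).
\bibitem{FKM} A. Filtser, M. Kapralov, and M. Makarov, Expander decomposition in dynamic streams,
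\emph{ITCS}, 2023.
\bibitem{GMPS} S. Galhotra, A. Mazumdar, S. Pal, and B. Saha, The geometric block model,
\emph{AAAI}, 2018.
\bibitem{GRU} A. Gupta, A. Roth, and J. Ullman, Iterative constructions and private data release,
\emph{TCC}, 2012.
\bibitem{KVV} R. Kannan, S. Vempala, and A. Vetta, On clusterings: good, bad and spectral,
\emph{J. ACM}, 51 (2004).
\bibitem{LS} S. Ling and T. Strohmer, Certifying global optimality of graph cuts via semidefinite
relaxation: a performance guarantee for spectral clustering, \emph{Found. Comput. Math.},
20 (2020).
\bibitem{LLNZ} W. Liu, X. Liu, M. K. Ng, and Z. Zhang, A graph-partitioning based continuous
optimization approach to semi-supervised clustering problems, arXiv:2503.04447.
\bibitem{MMV} K. Makarychev, Y. Makarychev, and A. Vijayaraghavan, Approximation algorithms for
semi-random partitioning problems, \emph{STOC}, 2012.
\bibitem{MWZ} C. Mao, A. S. Wein, and S. Zhang, Detection-recovery gap for planted dense cycles,
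\emph{COLT}, 2023.
\bibitem{McS} F. McSherry, Spectral partitioning of random graphs, \emph{FOCS}, 2001.
\bibitem{NJW} A. Y. Ng, M. I. Jordan, and Y. Weiss, On spectral clustering: analysis and an
algorithm, \emph{NeurIPS}, 2001.
\bibitem{PSTW} S. Parthasarathy, D. Sivakoff, M. Tian, and Y. Wang, A quest to unravel the metric
structure behind perturbed networks, \emph{SoCG}, 2017.
\bibitem{PT} M. P\u{a}tra\c{s}cu and M. Thorup, Planning for fast connectivity updates,
\emph{FOCS}, 2007.
\bibitem{Tropp} J. A. Tropp, User-friendly tail bounds for sums of random matrices,
\emph{Found. Comput. Math.}, 12 (2012).
\bibitem{Lux} U. von Luxburg, A tutorial on spectral clustering, \emph{Stat. Comput.}, 17 (2007).
\bibitem{ZC} M. Zurek and Y. Chen, Gap-free clustering: sensitivity and robustness of SDP,
arXiv:2308.15642.
\end{thebibliography}

\end{document}
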